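# LP-Bounds for Railway Track Allocation with Binary Encoded Times are EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The packing and configuration models for the optimal track allocation problem have the same LP-bound, which can be computed in time polynomial in the size of a time-expanded network. We ask whether the bound can still be computed efficiently when running times and time windows are encoded in binary. It cannot: deciding whether it reaches a given integer is EXPTIME-complete, even for a bounded number of trains with individual profits on a line of two tracks. On these instances the integer program is solvable in linear time. It is therefore easier than its own LP-relaxation, without any complexity assumption.

If the number of trains may grow, EXPTIME-completeness also holds for unit profits on a larger fixed network, the time-indexed LP-bound for job shop makespan is EXPTIME-hard, and approximating the two-track bound within an additive error of one is PSPACE-hard. On a single track the decision problem is NP-complete, and polynomial for a bounded number of trains. For trains with prescribed paths, the bound has a fully polynomial approximation scheme on every network.

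**Key words:** track allocation, train timetabling, time-indexed formulations, computational complexity

## 1 Introduction

Optimization methods for railway track allocation rely largely on one bound. Time is discretized, train routes become paths in a time-expanded digraph, and the resulting packing problem is relaxed to a linear program. Variants of this approach were developed by Brännlund et al. [1998], Caprara et al. [2002], and Cacchiani et al. [2008]. Borndörfer & Schlechte [2007] showed that, for block conflicts, four natural formulations produce the same LP-bound, and that this bound can be computed in polynomial time.

Their polynomial is one in the size of the time-expanded digraph, and that digraph is the practical obstacle. On their largest scenario, every tested model runs out of memory as the time windows grow. Fischer & Helmberg [2014] address this obstacle by generating the digraph only where it is needed. The data of a train, however, are just a few running times, a time window, and a profit. Can the LP-bound be computed from these data directly, by a smaller extended formulation or by any other means?

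The same question arises for time-indexed relaxations in machine scheduling, see Dyer & Wolsey [1990] and van den Akker et al. [2000] for one machine, and Martin & Shmoys [1996] for job shops.

We answer it in the negative and locate the border of tractability, see Table 1. The main result concerns a bounded number of trains on two consecutive tracks. An optimal timetable for them can be found by trying all orders of the trains. The LP-relaxation, in contrast, can spread one train over exponentially many departure times, and we show that such distributions can be forced to encode an exponentially long computation.

| network | trains | profits | task | complexity |
|---|---|---|---|---|
| one track | bounded | arbitrary | decide $v_{\rm LP}\ge W$ | polynomial |
| one track | arbitrary | arbitrary | decide $v_{\rm LP}\ge W$ | NP-complete |
| two tracks | bounded | arbitrary | decide $v_{\rm LP}\ge W$ | EXPTIME-complete |
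| a fixed one | arbitrary | unit | decide $v_{\rm LP}\ge W$ | EXPTIME-complete |
| two tracks | arbitrary | arbitrary | additive error 1 | PSPACE-hard |
| arbitrary | arbitrary | arbitrary | relative error $\varepsilon$ | fully polynomial |

Table 1: Complexity of the LP-bound $v_{\rm LP}$ for binary encoded data and prescribed paths.

These are worst-case results about very fine time grids and high precision. They are consistent with the pseudo-polynomial algorithms above.

We know of no earlier classification of this LP. The closest published results that we know of are the following. Hall et al. [2007] proved that fractional multi-commodity flow over time is NP-hard. Itai [1978] reduced linear programming to two-commodity flow, see also Ding et al. [2022], and Průša & Werner [2019] showed that several explicitly given LP-relaxations are as hard as general linear programming. Succinct or periodic input descriptions often raise complexity exponentially, see Papadimitriou & Yannakakis [1986] and Marathe et al. [1998]. In particular, zero-sum games described by circuits are EXPTIME-complete, see Feigenbaum et al. [1995].

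We borrow two ideas from this literature: simulating a computation by linear constraints, which goes back to Dobkin et al. [1979], and coupling two flows in order to express general equations, which is Itai's. The new step is to realize such a system by block conflicts alone, with boundedly many trains that run at most once and may wait freely.

Section 2 fixes the model. Section 3.1 introduces systems of polynomial equations that simulate computations, Section 3.2 implements them on two tracks, and Section 3.3 removes the profits. Section 4 treats the single track and the approximation scheme.

## 2 The Track Allocation Bound

An instance consists of an infrastructure digraph, whose arcs $j\in J$ are the *tracks*, and a set $I$ of $n$ *trains*. Train $i$ has a prescribed directed path, a positive integer *running time* on each of its tracks, an integer *window* $[r_i,d_i]\subseteq[0,T]$, and a positive integer *profit* $w_i$. All numbers are encoded in binary.

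A *trip* of a train enters one of its tracks at an integer time $t$ and leaves at time $t+\ell$, where $\ell$ is the running time. It *blocks* the track during $[t,t+\ell)$. A *route* of train $i$ consists of one trip on each of its tracks. The first trip enters at or after $r_i$, each further trip enters at or after the end of its predecessor, and the last leaves by $d_i$. Waiting in a station blocks nothing.

Let $P_i$ be the set of routes of train $i$. The LP-relaxation of the path packing model is

$$
\begin{array}{rll}
v_{\rm LP}:=\max & \sum_{i\in I} w_i m_i\\
\text{(i)} & m_i:=\sum_{p\in P_i}x_p\le 1 & \forall i\in I\\
\text{(ii)} & \sum_{p\text{ blocks } j\text{ at time }t}x_p\le 1 & \forall j\in J,\ t=0,\dots,T-1\\
\text{(iii)} & x\ge 0.
\end{array}
$$

We call $m_i$ the *mass* of train $i$. The constraints (ii) are equivalent to the clique inequalities for block conflicts. Hence $v_{\rm LP}$ is the common LP-bound of the models APP, PPP, ACP, and PCP of Borndörfer & Schlechte [2007, Theorem 4]. We denote by BOUND the problem of deciding, for an instance and an integer $W$, whether $v_{\rm LP}\ge W$.

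The LP has at most exponential size in its arc formulation. An integer solution, on the other hand, is described by a set of trains and their order on each track, since the earliest entry times then follow from a longest path computation. For bounded $n$ and $|J|$, trying all possibilities takes a bounded number of additions and comparisons. This gives:

**Observation 1.** *BOUND is in EXPTIME. The corresponding integer problem is in NP, and it is solvable in linear time if the numbers of trains and tracks are bounded.*

A *configuration* on a track is a set of trips on it that do not overlap in time. It may contain several trips of the same train. The clique polytope of an interval graph is integral, which has the following meaning.

**Lemma 1** (Borndörfer & Schlechte [2007], proof of Lemma 2). *A vector $x\ge0$ satisfies* (ii) *for track $j$ if and only if there is a random configuration on $j$ that contains each trip $a$ with probability $\sum_{p\ni a}x_p$.*

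## 3 Hardness Results

### 3.1 Shift Systems

The unknowns of a *shift system* are finitely many polynomials $f_v(z)$ with nonnegative real coefficients. The exponents of $f_v$ are restricted to a nonempty integer interval $E_v\subseteq[0,N]$; we say that $f_v$ *lives on* $E_v$. Each side of each equation is a possibly empty sum of *terms* $z^af_v$ with $0\le a\le N$. Every unknown and every equation has at least one term, and $s$ denotes the total number of terms. The system is *solvable* if it has a solution other than zero.

We write $\|\cdot\|$ for the $\ell_1$-norm of a polynomial or a measure, and $[\cdot]$ for the indicator of a statement. The *residual* of $f$ is the sum of $\|\text{left side}-\text{right side}\|$ over all equations. Let $\rho$ be the minimum residual subject to $\sum_v\|f_v\|=1$. Then $\rho\le s$, and the system is solvable if and only if $\rho=0$.

As an example, let $\lambda$ live on $\{0\}$ and $u$ on $[0,K]$. The equation

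$$u+z^{K+1}\lambda=zu+\lambda \tag{1}$$

says that $u=\lambda(1+z+\dots+z^K)$.

**Lemma 2.** *Let $\mathcal L$ be a set of positive integers such that $\xi\in\mathcal L$ is decidable in time polynomial in the value $\xi$. From $\xi$ one can compute, in time polynomial in $\log\xi$, a shift system that is solvable if and only if $\xi\in\mathcal L$. Its number of terms depends only on $\mathcal L$, and $N$ is polynomially bounded in $\xi$.*

*Proof.* Fix a deterministic one-tape machine that starts on cell 1 of a tape that is blank except for a mark in cell $\xi+1$. It measures the distance to the mark and decides whether $\xi\in\mathcal L$. We may assume that it never visits cell 0 and halts within $K-3$ steps, where $K\ge\xi+3$ is a polynomial in $\xi$. After halting, its configuration stays unchanged.

Let $\Gamma$ consist of the tape symbols and the pairs of a state and a tape symbol. For $0\le r,k<K$, let $\gamma_{rK+k}\in\Gamma$ describe cell $k$ after $r$ steps. Among $\gamma_0,\dots,\gamma_K$, the symbol $\gamma_1=\triangleright$ carries the initial state, $\gamma_{\xi+1}=\#$ is the mark, and all others are the blank $\square$. Cells $0$ and $K-1$ always contain $\square$. Hence the local rule $\varphi:\Gamma^3\to\Gamma$ of the machine satisfies

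$$\gamma_t=\varphi(\gamma_{t-K-1},\gamma_{t-K},\gamma_{t-K+1}),\qquad K<t<K^2 .$$

In addition to $\lambda$ and $u$, we use the following unknowns for $\gamma\in\Gamma$, $\tau\in\Gamma^3$, and $k\in\{1,2,3\}$:

- $y_\gamma$ on $[0,K^2-1]$ and $y_\tau$ on $[K+1,K^2-1]$;
- slacks $y^-_{k\gamma}$ on $[0,K]$ and $y^+_{k\gamma}$ on $[K^2,K^2+K]$.

The equations are (1) and, for all $\gamma$ and $k$,

$$y_\gamma=[\gamma=\square](u-z\lambda-z^{\xi+1}\lambda)+[\gamma=\triangleright]z\lambda+[\gamma=\#]z^{\xi+1}\lambda+\sum_{\varphi(\tau)=\gamma}y_\tau, \tag{2}$$

$$z^{K+2-k}y_\gamma=\sum_{\tau_k=\gamma}y_\tau+y^-_{k\gamma}+y^+_{k\gamma}. \tag{3}$$

The negative terms in (2) are understood to be moved to the left side.

We claim that in every solution the coefficient of $z^t$ in $y_\gamma$ is $y_\gamma(t)=\lambda[\gamma_t=\gamma]$. For $t\le K$ this follows from (1) and (2). Let $K<t<K^2$ and assume the claim for smaller exponents. The slacks vanish at exponent $t$, so (3) gives

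$$\sum_{\tau_k=\gamma}y_\tau(t)=\lambda[\gamma_{t-K-2+k}=\gamma].$$

By nonnegativity, $y_\tau(t)$ equals $\lambda$ for $\tau=(\gamma_{t-K-1},\gamma_{t-K},\gamma_{t-K+1})$ and zero for all other $\tau$. Equation (2) now gives the claim for $t$.

Conversely, these values satisfy (1)–(3), with uniquely determined nonnegative slacks. The solutions are therefore the nonnegative multiples of a single nonzero one. Finally, add the equation $y_\gamma=0$ for every $\gamma$ that carries the rejecting state. The nonzero solutions survive if and only if the machine accepts. ∎

For approximations we need a lower bound on $\rho$. A *bounded one-counter automaton* has states $(l,t)$, where $l$ is one of finitely many locations and $t\in\{0,\dots,b\}$. Each transition $\tau\in\Delta$ has two locations $l,l'$, an increment $p_\tau\in[-b,b]$, and a nonempty interval $E_\tau$ such that $E_\tau$ and $E_\tau+p_\tau$ lie in $[0,b]$. It leads from $(l,t)$ to $(l',t+p_\tau)$ for every $t\in E_\tau$. Fearnley & Jurdziński [2015] proved that, for binary encoded numbers, it is PSPACE-complete to decide whether a state $(l_1,t_1)$ is reachable from $(l_0,0)$.

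**Lemma 3.** *From such an automaton one can compute in polynomial time a shift system that is solvable if $(l_1,t_1)$ is reachable, and that has $\rho\ge 1/((|\Delta|+1)(2b+3))$ otherwise.*

*Proof.* Take (1) with $K=b$. For each transition, take unknowns $f_\tau$ on $E_\tau$ and $f'_\tau$ on $[0,b]$, and the equation $f_\tau+f'_\tau=u$. For each location $l$ that yields a term, add the flow conservation equation

$$[l=l_0]z^b\lambda+\sum_{\tau\text{ into }l}z^{b+p_\tau}f_\tau=[l=l_1]z^{b+t_1}\lambda+\sum_{\tau\text{ out of }l}z^bf_\tau .$$

A simple path from $(l_0,0)$ to $(l_1,t_1)$ gives a solution with $\lambda=1$.

Suppose there is no such path, and consider unknowns with residual $r$. No transition leaves the set of reachable states. Summing the conservation errors over this set therefore gives $\lambda\le r$. By (1), every coefficient of $u$ is at most $\lambda+r\le2r$. Thus $\lambda+\|u\|$ and each $\|f_\tau\|+\|f'_\tau\|$ are at most $(2b+3)r$. ∎

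### 3.2 Two Tracks

We now implement an arbitrary shift system on a line that consists of track 1 followed by track 2. Three through trains use both tracks. On each track, local trains fill the gaps between them and translate the departure time of one through train into that of the next. The two tracks use different translations. The profits penalize both idle time and waiting, so that every through train must have the same time distribution on both tracks. These identities will be the equations of the system.

Number the terms $c=1,\dots,s$, and number the equations consecutively from 1. Let term $c$ be $z^{a(c)}f_{v(c)}$, on side $\sigma(c)\in\{1,2\}$ of equation $e(c)\le s$. Order the terms of each unknown cyclically, and let $c^+$ be the successor of $c$. Put

$$H:=2N+1,\quad B:=(2s+2)H,\quad R:=2B,\quad M:=2R,\quad T:=6M+R.$$

A *proper label* is a pair $(c,t)$ with $t\in E_{v(c)}$. It has three *offsets* $o^j_0,o^j_1,o^j_2$ on track $j$:

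$$
\begin{aligned}
o_0^1&:=B+cH+t, \qquad o_0^2:=B+c^+H+t,\\
o_1^j&:=B+cH+t,\\
o_2^j&:=B+\bigl(2e(c)+[j\ne\sigma(c)]\bigr)H+a(c)+t .
\end{aligned}
$$

All of them lie in $[B,R)$. There is also a *null label* $(c,t)=(0,0)$, whose offsets are $0,0,R$ on both tracks. Note that the middle offset determines the label.

| train | tracks | running time | window | profit |
|---|---|---|---|---|
| $C_k$, $k=0,1,2$ | 1, 2 | $M$ on each | $[2kM,(2k+2)M+R]$ | $3M$ |
| $L^1_{k,c}$ | 1 | $\ell=M+o^1_k-o^1_{k-1}$ | see text | $(3-k)\ell$ |
| $L^2_{k,c}$ | 2 | $\ell=M+o^2_k-o^2_{k-1}$ | see text | $k\ell$ |
| $g$ | 1 | 1 | $[0,R]$ | 4 |
| $h$ | 2 | 1 | $[6M,T]$ | 3 |

Table 2: The $4s+9$ trains. Local trains exist for $k=1,2$ and $c=0,\dots,s$.

The trains are listed in Table 2. The running time of the local train $L^j_{k,c}$ is positive and independent of $t$. Its window is chosen such that its trips are exactly those from

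$$(2k+j-2)M+o^j_{k-1}(c,t)\quad\text{to}\quad(2k+j-1)M+o^j_k(c,t),$$

one for each label $(c,t)$. A route of the through train $C_k$ enters track 1 at time $2kM+X$ and track 2 at time $(2k+1)M+Y$, where $0\le X\le Y\le R$. We call $X$ and $Y$ its offsets. The route waits for $Y-X$ time units.

**Lemma 4.** *Let $W:=3(T-M)+1$. Then $v_{\rm LP}\le W-\rho/(32s^2R)$. If the shift system is solvable, then $v_{\rm LP}=W$.*

*Proof.* **The deficit of a solution.** The trips on track 1, other than those of $g$, form five groups $C_0,L_1,C_1,L_2,C_2$, which we number $i=0,\dots,4$. A trip of group $i$ enters in $[iM,iM+R]$ and leaves in $[(i+1)M,(i+1)M+R]$. It therefore blocks time $iM+R$. A configuration thus contains at most one trip of each group. These trips appear in the stated order, after all trips of $g$. The same holds on track 2, with a delay of $M$ and with the trips of $h$ at the end.

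Let $x$ be feasible, and take random configurations on the two tracks as in Lemma 1. Let $X_k$ be the offset of $C_k$ in the configuration on track 1, or $R$ if $C_k$ is absent. Let $Y_k$ be its offset on track 2, or $0$ if it is absent. Define

- $U_k$ as the unblocked time on track 1 in $[0,\,2kM+X_k)$;
- $V_k$ as the unblocked time on track 2 in $[(2k+2)M+Y_k,\,T)$.

The trips on track 1 that precede group $C_k$ then have total length $2kM+X_k-U_k$. The trips on track 2 that follow group $C_k$ have total length $T-(2k+2)M-Y_k-V_k$. Write $m_k$ for the mass of $C_k$. Comparing coefficients with Table 2 shows that the value of $x$ is

$$m_g+\sum_{k=0}^2\Bigl(\mathbb E[2kM+X_k-U_k]+Mm_k+\mathbb E[T-(2k+2)M-Y_k-V_k]\Bigr).$$

Let $\omega_k\ge0$ be the sum of the waiting times of the routes of $C_k$, weighted by $x$. Then $\mathbb EX_k-\mathbb EY_k=R(1-m_k)-\omega_k$. As $M=2R$, the value of $x$ is $W-\delta$, where

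$$\delta=(1-m_g)+\sum_{k=0}^2\bigl(\mathbb EU_k+\mathbb EV_k+\omega_k+R(1-m_k)\bigr). \tag{4}$$

Every summand is nonnegative.

The *pattern* of a label on track $j$ is the following configuration. It contains the three through trains at the offsets of the label, and the two local trips of the label. On track 1, the time before $C_0$ is filled with $o^1_0$ trips of $g$. On track 2, the time after $C_2$ is filled with $R-o_2^2$ trips of $h$.

**From the system to the LP.** Let $f$ be a nonzero solution. Give each proper label the probability $\pi(c,t):=\kappa f_{v(c)}(t)$, where $\kappa>0$ is chosen such that $\sum\pi(c,t)\,o^1_0(c,t)=1$. These probabilities sum to at most one. Give the remainder to the null label, and draw a pattern according to $\pi$ on each track.

Each of the three offsets has the same distribution on both tracks:

- For $o_1$, this holds by definition.
- For $o_0$, it follows from $\pi(c,t)=\pi(c^+,t)$.
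- For $o_2$, consider $B+2eH+t$ with $0\le t<H$. On track $j$, its probability is $\kappa$ times the coefficient of $z^t$ on side $j$ of equation $e$. For $B+(2e+1)H+t$, the two sides are exchanged.

Hence the trips of $C_k$ on the two tracks can be joined to routes without waiting, of total mass one. Every other train uses a single track, and we give each of its routes the probability of the corresponding trip.

Local trains have mass at most one, and $m_g=1$. Since $R-o_2^2\le o_0^1$ for every label, we also have $m_h\le1$. By Lemma 1 the resulting vector is feasible, and all summands of (4) vanish.

**From the LP to the system.** Let $x$ be feasible, with deficit $\delta$. We show that $\rho\le32s^2R\delta$. Since $\rho\le s$, we may assume $\delta\le1/(4R)$.

Suppose that a configuration on track 1 contains all three through trains and has $U_2=0$. Each of the two gaps between them is nonempty, so it is filled exactly by one local trip. Both local trips have middle offset $X_1$, and hence the same label. The configuration is therefore a pattern. The same argument applies on track 2 if $V_0=0$. As $U_2$ and $V_0$ are integers, (4) implies that each of the two random configurations fails to be a pattern with probability at most $\delta$.

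Let $\pi^j$ assign to each label the probability of its pattern on track $j$. For a measure $\pi$ on labels, let $o^j_k(\pi)$ be its image under $o^j_k$.

Choosing a route of $C_k$ according to $x$, or no route with probability $1-m_k$, couples $X_k$ and $Y_k$. They differ with probability at most $\omega_k+1-m_k\le\delta$. Their distributions thus have $\ell_1$-distance at most $2\delta$, and

$$\|o^1_k(\pi^1)-o^2_k(\pi^2)\|\le4\delta,\qquad k=0,1,2.$$

For $k=1$ this says $\|\pi^1-\pi^2\|\le4\delta$. With $\pi:=\pi^1$ we obtain

$$\|o^1_k(\pi)-o^2_k(\pi)\|\le8\delta,\qquad k=0,2. \tag{5}$$

For $c\ge1$ put $\pi_c:=\sum_t\pi(c,t)z^t$. For each unknown $v$, let $f_v$ be a polynomial of largest norm among the $\pi_c$ with $v(c)=v$.

The case $k=0$ of (5) reads $\sum_c\|\pi_c-\pi_{c^+}\|\le8\delta$. Hence $\|\pi_c-f_{v(c)}\|\le8\delta$ for all $c$. The case $k=2$ shows that the equations have total error at most $8\delta$ if each term $c$ is evaluated at $\pi_c$. The residual of $f$ is therefore at most $8(s+1)\delta\le16s\delta$.

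It remains to bound the norm of $f$ from below. Let $\theta:=\sum_{c\ge1}\|\pi_c\|$. The null pattern contains no trip of $g$, and no configuration contains more than $R$ of them. So

$$1-\delta\le m_g\le R(\theta+\delta),$$

which gives $\theta\ge1/(2R)$. Consequently $\sum_v\|f_v\|\ge\theta/s\ge1/(2sR)$, and $\rho\le32s^2R\delta$. ∎

We can now prove the main result.

**Theorem 2.** *There are constants $n_0$ and $\varepsilon_0>0$ such that, for at most $n_0$ trains with binary encoded data on a line of two tracks:*

- *BOUND is EXPTIME-complete.*
- *No deterministic Turing machine decides BOUND in time $T^{\varepsilon_0}$ times a polynomial in the input length.*
- *The integer problem is solvable in linear time.*

*Proof.* Consider the sets of integers $\xi$ that are decidable in time polynomial in $\xi$. By padding, one of them is EXPTIME-complete under binary encoding. By the time hierarchy theorem of Hartmanis & Stearns [1965], one of them is not decidable in time $O(\xi)$. Their disjoint union $\mathcal L$ has both properties.

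Lemmas 2 and 4 reduce $\mathcal L$ to BOUND with $n_0=4s+9$ trains and $T\le\xi^{\kappa}$, for a constant $\kappa$ and all large $\xi$. Take $\varepsilon_0:=1/(2\kappa)$. The remaining claims are in Observation 1. ∎

In the negative instances of Theorem 2, the difference $W-v_{\rm LP}$ may be extremely small. For the systems of Lemma 3, however, Lemma 4 bounds it from below. Multiplying all profits and $W$ by $96s^2R(|\Delta|+1)(2b+3)$ makes the difference at least 3, and the encoding length stays polynomial. Thus:

**Theorem 3.** *For an arbitrary number of trains with binary encoded data on a line of two tracks, it is PSPACE-hard to compute $v_{\rm LP}$ within an additive error of one. Unless P = PSPACE, relative error $\varepsilon$ cannot be achieved in time polynomial in the input length and $\log(1/\varepsilon)$.*

The construction also limits column generation directly. Apply it to equation (1) alone, so that $s=4$ and $T=O(K)$. Every optimal LP-solution has $\delta=0$. By the last part of the proof of Lemma 4, the polynomials $\pi_c$ then form a nonzero solution of (1). Hence $C_1$ uses at least $K+1$ different offsets.

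**Corollary 1.** *There are instances with 25 trains on two tracks and arbitrarily large $T$ in which every optimal LP-solution uses $\Omega(T)$ routes.*

### 3.3 Unit Profits

Call an instance *fractionally schedulable* if its LP has a solution in which every train has mass one. For unit profits, this means $v_{\rm LP}=n$.

**Lemma 5.** *From an instance with $n$ trains and an integer $0\le W\le\sum_iw_i$, one can construct in polynomial time an instance with $n+1$ additional tracks that is fractionally schedulable if and only if $v_{\rm LP}\ge W$.*

*Proof.* Put $\beta:=\sum_iw_i-W$ and $Q:=n\prod_iw_i\ge\beta$. Let $k$ be minimal with $2^k>Q$, and put $D:=2^kQ$. We have

$$D-\beta=\sum_{\nu=0}^{k-1}2^\nu Q+(Q-\beta).$$

Expanding $Q-\beta$ in binary, this writes $D-\beta$ as a sum of at most $2k$ divisors of $D$. Let $F$ be the sum of $T+1$, all profits, and all running times. Let $Z:=[F+1,F+1+D]$. We modify the instance as follows.

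- Extend the path of train $i$ by a private track $j_i$ with running time 1, and then by a common track $j^*$ with running time $w_i$. Change its deadline to $F+1+D$.
- On $j_i$, add a *gate train* whose only route blocks $[d_i+1,F)$, where $d_i$ is the old deadline.
- On $j^*$, add one *filler train* for each of the summands of $D-\beta$, with that running time and window $Z$.

Suppose that all trains have mass one. Let $m_i$ now denote the mass of those routes of $i$ that enter $j_i$ by time $d_i$. Restricted to the old tracks, these routes form a feasible solution of the old LP. Because of the gate train, the remaining mass $1-m_i$ uses $j^*$ within $Z$. Summing (ii) for $j^*$ over the $D$ time steps of $Z$ gives

$$\sum_iw_i(1-m_i)+D-\beta\le D. \tag{6}$$

This says that $\sum_iw_im_i\ge W$.

Conversely, take a solution of the old LP with masses $m_i$ and value at least $W$. Continue every route of $i$ over $j_i$ at time $d_i$, and over $j^*$ in a subinterval of $[T+1,F]$ reserved for $i$. Send the remaining mass $1-m_i$ over the old tracks in a subinterval of $[T,F]$ reserved for $i$, and over $j_i$ at time $F$. On $j^*$, distribute it evenly over the $D/w_i$ consecutive trips that tile $Z$. Distribute each filler train in the same way, and run all gate trains.

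The load of $j^*$ is then constant during $Z$. It equals the left side of (6) divided by $D$, and is thus at most one. ∎

In the instances of Theorem 2, the paths of the trains do not depend on $\xi$. Lemma 5 therefore produces a fixed acyclic network.

The time windows can be removed as well. Give each train a private first track with running time $r_i+1$ and a private last track with running time $T-d_i+1$, and use the common window $[0,T+2]$. This does not affect fractional schedulability. The result is a job shop, with tracks as machines and trains as jobs. The least common deadline for which a job shop is fractionally schedulable is its *time-indexed LP-bound* on the makespan, cf. Martin & Shmoys [1996]. We have shown:

**Theorem 4.** *For binary encoded times and an arbitrary number of trains, there is a fixed acyclic network on which BOUND with unit profits and $W=n$ is EXPTIME-complete. Computing the time-indexed LP-bound on the makespan of a job shop is EXPTIME-hard, for binary encoded processing times, arbitrarily many machines, and at most six operations per job.*

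In particular, no polynomial algorithm approximates $n-v_{\rm LP}$, the LP-bound on the number of rejected trains, within any factor.

## 4 Algorithmic Results

### 4.1 One Track

The second track is essential for Theorem 2.

**Theorem 5.** *On a single track, BOUND with binary encoded data is NP-complete. It is solvable in polynomial time for every fixed number of trains.*

*Proof.* The *count vector* of a configuration lists the number of trips of each train. Let $\mathcal Q\subseteq\mathbb R^n$ be the convex hull of all count vectors. By Lemma 1,

$$v_{\rm LP}=\max\{w^\top m: m\in\mathcal Q,\ m\le\mathbf 1\}.$$

The window ends cut $[0,T]$ into at most $2n+1$ segments. Describe a configuration by the at most $2n$ trips that contain a window end in their interior, and by the number of trips of each train inside each segment. Such a description is realizable if and only if three conditions hold:

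- the listed trips are valid and disjoint;
- each train that is counted in a segment has a window that contains this segment;
- in each segment, the total length of the counted trips fits into the interval that the listed trips leave free.

Count vectors thus have short certificates. By Carathéodory's theorem, an optimal $m$ is a convex combination of $n+1$ of them. Guessing these and solving the resulting small LP shows membership in NP.

For fixed $n$, there are boundedly many ways to specify the trains of the listed trips and the window ends that each of them covers. For each choice, the three conditions are linear inequalities in a bounded number of integer variables. Integer programming in fixed dimension is polynomial, see Lenstra [1983], so we can optimize over $\mathcal Q$ in polynomial time. The equivalence of optimization and separation, see Grötschel et al. [1988], then allows us to optimize over $\mathcal Q\cap\{m\le\mathbf 1\}$.

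For NP-hardness, take a subset sum instance $a_1,\dots,a_k$ with target $b\le A:=\sum_i a_i$. Put $M:=A+1$ and $T:=kM+b$. For each $i$, create two trains with running times $M$ and $M+a_i$ and window $[(i-1)M,\min\{iM+A,T\}]$. Profits equal running times.

A configuration contains at most one trip from each pair, so it is a timetable. By Lemma 1, $v_{\rm LP}\ge T$ if and only if some configuration blocks all of $[0,T)$. Such a configuration uses every pair, because $(k-1)M+A<T$. It therefore exists if and only if some of the $a_i$ sum to $b$. ∎

### 4.2 Approximation

If a relative error is acceptable, the time expansion can be avoided. We use the multiplicative price updates of Garg & Könemann [2007]. Fractional packing algorithms were already applied to job shops by Martin & Shmoys [1996]. The point to check here is that the exponentially many prices can be handled implicitly.

**Theorem 6.** *For trains with prescribed paths in an arbitrary network and rational $0<\varepsilon<1$, an LP-solution of value at least $(1-\varepsilon)v_{\rm LP}$ can be computed in time polynomial in the binary input length and $1/\varepsilon$. It uses $O(n\varepsilon^{-2}\log(n+|J|T))$ routes.*

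*Proof.* Discard all trains without a route, and assume that some train remains. The LP has $\mu:=n+|J|T$ rows of types (i) and (ii), with 0/1 coefficients. Put $\Lambda:=\lceil2\varepsilon^{-2}\ln\mu\rceil$.

We maintain a multiset of routes, initially empty. A row that contains $k$ of these routes has price $(1+\varepsilon)^k$. The *cost* of a route is the sum of the prices of its rows. Repeatedly add a route with minimum ratio of cost to profit, until some row contains $\Lambda$ routes. By the rows (i), this takes at most $n\Lambda$ steps. Dividing all multiplicities by $\Lambda$ gives a feasible solution.

Let $\Phi$ be the sum of all prices. An optimal LP-solution has total cost at most $\Phi$, so the minimum ratio is at most $\Phi/v_{\rm LP}$. Adding a route of profit $w$ therefore multiplies $\Phi$ by at most $\exp(\varepsilon w/v_{\rm LP})$. If the final multiset has total profit $w^*$, then

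$$(1+\varepsilon)^\Lambda\le\mu\exp(\varepsilon w^*/v_{\rm LP}).$$

With $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$, this yields $w^*/\Lambda\ge(1-\varepsilon)v_{\rm LP}$.

It remains to find a cheapest route of a given train. The prices on each track form a step function with at most $2n\Lambda$ jumps. Call all jump times and window ends *critical*. Among the cheapest routes, choose one with the least sum of entry times, and consider a maximal sequence of its trips without waiting.

Suppose that none of these trips enters or leaves at a critical time. Then the sequence can be moved by one time unit in either direction, and the two changes in cost sum to zero. Neither change is negative, so both vanish. Moving the sequence earlier contradicts the choice of the route.

Every entry time of the route is therefore a critical time plus or minus a possibly empty sum of consecutive running times. There are polynomially many such candidates. A shortest path computation in the acyclic digraph of the candidate trips finds a cheapest route. ∎

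By Theorem 3, the dependence on $1/\varepsilon$ cannot be made polylogarithmic unless P = PSPACE. We leave open the complexity of BOUND when the number of trains is bounded and, at the same time, all profits are one.

## Bibliography

van den Akker, Hurkens & Savelsbergh (2000). Time-Indexed Formulations for Machine Scheduling Problems: Column Generation. *INFORMS Journal on Computing 12(2).*

Borndörfer & Schlechte (2007). Models for Railway Track Allocation. In *ATMOS 2007.*

Brännlund, Lindberg, Nou & Nilsson (1998). Railway Timetabling using Lagrangian Relaxation. *Transportation Science 32(4).*

Cacchiani, Caprara & Toth (2008). A Column Generation Approach to Train Timetabling on a Corridor. *4OR 6(2).*

Caprara, Fischetti & Toth (2002). Modeling and Solving the Train Timetabling Problem. *Operations Research 50(5).*

Ding, Kyng & Zhang (2022). Two-Commodity Flow is Equivalent to Linear Programming under Nearly-Linear Time Reductions. arXiv:2201.11587.

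Dobkin, Lipton & Reiss (1979). Linear Programming is Log-Space Hard for P. *Information Processing Letters 8(2).*

Dyer & Wolsey (1990). Formulating the Single Machine Sequencing Problem with Release Dates as a Mixed Integer Program. *Discrete Applied Mathematics 26.*

Fearnley & Jurdziński (2015). Reachability in Two-Clock Timed Automata is PSPACE-complete. *Information and Computation 243.* arXiv:1302.3109.

Feigenbaum, Koller & Shor (1995). A Game-Theoretic Classification of Interactive Complexity Classes. In *Structure in Complexity Theory 1995.*

Fischer & Helmberg (2014). Dynamic Graph Generation for the Shortest Path Problem in Time Expanded Networks. *Mathematical Programming 143.*

Garg & Könemann (2007). Faster and Simpler Algorithms for Multicommodity Flow and Other Fractional Packing Problems. *SIAM Journal on Computing 37(2).*

Grötschel, Lovász & Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.

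Hall, Hippler & Skutella (2007). Multicommodity Flows over Time: Efficient Algorithms and Complexity. *Theoretical Computer Science 379(3).*

Hartmanis & Stearns (1965). On the Computational Complexity of Algorithms. *Transactions of the AMS 117.*

Itai (1978). Two-Commodity Flow. *Journal of the ACM 25(4).*

Lenstra (1983). Integer Programming with a Fixed Number of Variables. *Mathematics of Operations Research 8(4).*

Marathe, Hunt, Rosenkrantz & Stearns (1998). Theory of Periodically Specified Problems: Complexity and Approximability. In *IEEE Conference on Computational Complexity 1998.*

Martin & Shmoys (1996). A New Approach to Computing Optimal Schedules for the Job-Shop Scheduling Problem. In *IPCO 1996.*

Papadimitriou & Yannakakis (1986). A Note on Succinct Representations of Graphs. *Information and Control 71(3).*

Průša & Werner (2019). Solving LP Relaxations of Some NP-Hard Problems Is As Hard As Solving Any Linear Program. *SIAM Journal on Optimization 29(3).*
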